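# On Column-Restricted Packing without the No-Bottleneck Assumption: Totally Unimodular Matrices and Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A column-restricted packing program arises from a 0/1 packing program by multiplying each of its $n$ columns by a demand. If no demand exceeds the smallest capacity, this is known to increase the integrality gap by only a constant factor. We study these programs with arbitrary demands, capacities and weights.

We give an $O(\log n)$-approximation whenever the 0/1 matrix is totally unimodular, and show that one round of the Lovász–Schrijver SDP operator has integrality gap $O(\log^2 n)$ on all such programs. For packing subtrees with at most $k$ leaves into an edge-capacitated tree, a problem introduced by Friggstad and Gao, the same relaxation has gap $O(k\log\log n)$. If the subtrees share a vertex, its gap is at most $8k+2$, whereas the LP with all rank constraints has unbounded gap already for $k=2$.

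The common tool is a greedy algorithm with evictions, whose ratio is linear in the size of the largest "claw" of the matrix. We also show that a constant integrality gap for unit demands is not enough by itself: unless P = NP, it does not yield a polylogarithmic approximation for arbitrary demands.

**Keywords and phrases** Column-restricted packing, Unsplittable flow, Total unimodularity, Semidefinite relaxation

## 1 Preliminaries

In a *column-restricted packing integer program* (CPIP), we are given a matrix $A\in\{0,1\}^{E\times N}$. Each of its $m$ rows $e$ has a capacity $c_e$. Each of its $n$ columns $i$, called a *task*, has a demand $d_i>0$ and a weight $w_i>0$. Let $\mathrm{span}(i)=\{e:A_{ei}=1\}$ and $N(e)=\{i:A_{ei}=1\}$. Write $d(S)=\sum_{i\in S}d_i$, and similarly for other vectors. A set $S$ of tasks is *feasible* if $d(S\cap N(e))\le c_e$ for every row $e$, and we seek a heaviest feasible set. We assume that each task is feasible alone. The natural relaxation is

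$$\max\Big\{w^Tx\ :\ \sum_{i\in N(e)}d_ix_i\le c_e\ \ \forall e\in E,\quad x\in[0,1]^N\Big\}.\qquad\textbf{(Nat-LP)}$$

The *unit-demand gap* of $A$ is the largest integrality gap of **Nat-LP** over all weights and integer capacities when every demand is 1. It equals 1 if $A$ is totally unimodular.

Under the *no-bottleneck assumption* $\max_i d_i\le\min_e c_e$, the gap of a CPIP is within a constant factor of the unit-demand gap [17, 8]. Chekuri, Ene and Korula [7] extended this to tasks that leave a constant fraction of each of their rows free. Without such assumptions, **Nat-LP** has gap $\Omega(n)$ even when the tasks are subpaths of a path [5], a totally unimodular case.

Arbitrary demands have been handled for particular families of matrices. For subpaths of a path (UFP-PATH), the $O(\log n)$-approximation of [2] was eventually improved to a PTAS [15]. For matrices with at most $k$ ones per column there are $O(k)$-approximations [3, 22]. For paths in a tree (UFP-TREE), the best published ratio that we know is $O(\log n\cdot\min\{\log m,\log n\})$ [7]; see also [1]. A general theory exists for column-restricted *covering* [6]. For packing, we know of no earlier polylogarithmic guarantee for all totally unimodular matrices.

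### 1.1 Packing Subtrees

Friggstad and Gao [14] studied relaxations for UFP-TREE, partly as a model for general CPIPs. They introduced $k$-TreePacking, where the rows are the edges of a tree $T$ and task $i$ is a subtree $T_i$ with at most $k$ leaves. UFP-TREE is the case $k=2$. An instance is *intersecting* if all subtrees share a vertex.

They gave a compact LP with gap $4k+1$ on intersecting instances with unit weights, and gap $O(k\log n\cdot\min\{\log m,\log(kn)\})$ in general. They showed that two rounds of the Lovász–Schrijver SDP operator $\mathrm{LS}_+$ [20] imply this LP.

They also found that weights are a real obstacle. A *rank constraint* bounds $x(S)$ by the size of the largest feasible subset of $S$. Even with all rank constraints, the gap is $\Omega(\sqrt{\log n})$ for weighted paths with a common endpoint. It remains so if one also adds all cuts valid for any fixed number of rows [16].

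### 1.2 Results and Techniques

We use the following relaxation.

$$\begin{aligned}\text{maximize}\quad & w^Tx &&&&\textbf{(SDP)}\\
\text{s.t.}\quad&\textstyle\sum_{i\in N(e)}d_ix_i\le c_e&&\forall e\in E&&(1)\\
&\textstyle\sum_{i\in N(e)\setminus\{j\}}d_iX_{ij}\le(c_e-d_j)\,x_j&&\forall j\in N,\ e\in\mathrm{span}(j)&&(2)\\
&X\ge0,\quad \mathrm{diag}(X)=x,\quad X\succeq xx^T&&&&(3)\end{aligned}$$

Constraint (2) is the product of (1) with $x_j$. One round of $\mathrm{LS}_+$ on **Nat-LP** implies (1)–(3), so our gap bounds apply to that relaxation as well.

▶ **Definition 1.** An *incidence at* task $i$ is a pair $(j,e)$ with $e\in\mathrm{span}(i)\cap\mathrm{span}(j)$. Incidences $(j,e)$ and $(j',e')$ are *linked* if $e'\in\mathrm{span}(j)$ or $e\in\mathrm{span}(j')$. The *claw number* $\kappa(A)$ is the largest number of pairwise unlinked incidences at one task. The *nesting number* $\nu(A)$ is the least $k$ such that the incidences at each task can be split into $k$ sets of pairwise linked incidences.

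Thus a claw is an identity submatrix bordered by an all-ones column, and $\kappa\le\nu$.

▶ **Theorem 2.** *A deterministic polynomial-time algorithm approximates every CPIP within a factor $8\kappa(A)+2$. The integrality gap of* **SDP** *is at most $8\nu(A)+2$.*

Suppose all subtrees of a $k$-TreePacking instance contain a vertex $r$. Each $T_i$ is a union of at most $k$ paths starting at $r$. A task that spans an edge of such a path also spans its edges nearer to $r$. Hence $\nu\le k$.

▶ **Corollary 3.** *Intersecting instances of $k$-TreePacking with arbitrary weights have an $(8k+2)$-approximation, and* **SDP** *has gap at most $8k+2$ on them.*

In particular, one semidefinite round overcomes the lower bound for rank constraints. The approximation ratio is optimal up to a constant factor unless NP $\subseteq$ BPP, since stars encode $k$-set packing [19].

Claws can be large in totally unimodular matrices and in non-intersecting instances. Our two main theorems deal with these cases.

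▶ **Theorem 4.** *CPIPs with a totally unimodular 0/1 matrix have a deterministic polynomial-time $O(\log n)$-approximation. On these programs* **SDP** *has gap $O(\log^2 n)$.*

▶ **Theorem 5.** *The gap of* **SDP** *for $k$-TreePacking is $O(k\log\log n)$. A randomized polynomial-time algorithm attains this ratio in expectation.*

For Theorem 4, we use Seymour's decomposition to split the columns into $O(\log n)$ classes of bounded claw number. For Theorem 5, we cut the tree at $O(\log n)$ scales. Each task determines an interval of scales, and a dyadic grouping of these intervals leaves $O(\log\log n)$ classes.

Finally, some structural hypothesis is needed. The transfer theorem of [17, 8] has no algorithmic analogue for arbitrary demands, even with a polylogarithmic loss.

▶ **Theorem 6.** *For every constant $c$, it is NP-hard to approximate CPIPs within $(\log n)^c$, even if all weights are 1 and $A$ has unit-demand gap at most 150.*

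Sections 2–5 prove Theorems 2, 4, 5 and 6, in this order.

## 2 A Greedy Algorithm with Evictions

### 2.1 The Algorithm

Let $\rho_i=w_i/d_i$ be the *density* of task $i$. Algorithm 1 admits a task if it can make room by evicting at most half of that task's weight. This acceptance rule is familiar from streaming matching [12]. The tasks to evict are chosen by a primal-dual step in the manner of [4]. The input includes a set $R$ of available tasks, which is $N$ except in Lemma 8.

**Algorithm 1**

1. Set $S\leftarrow\emptyset$.
2. For each task $j$, in order of non-increasing density:
   - Set $K\leftarrow S$, and set all numbers $y_j(e)$ and $f_j(i,e)$ to 0. Write $f_j(i)=\sum_e f_j(i,e)$.
   - While some $e\in\mathrm{span}(j)$ has $d(K\cap N(e))>c_e-d_j$: raise $y_j(e)$ at rate 1, and raise $f_j(i,e)$ at rate $1/\rho_i$ for every $i\in K\cap N(e)$, until one such $i$ has $f_j(i)=1$. Remove this $i$ from $K$.
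   - If $w(S\setminus K)>w_j/2$, call $j$ *blocked*. Otherwise, if $j\in R$, *accept* $j$ and set $S\leftarrow K\cup\{j\}$.
3. Return $S$.

The set $S$ is always feasible. Let $U$ be the set of tasks ever accepted, and let $D$ be the set of blocked tasks. Accepting $j$ increases $w(S)$ by at least $w_j/2$, so the output has $w(S)\ge w(U)/2$.

While $y_j(e)$ is raised, $\sum_iw_if_j(i)$ grows at rate $d(K\cap N(e))>c_e-d_j$. For $j\in D$, its final value is at least $w(S\setminus K)>w_j/2$. After scaling $y_j$ and $f_j$ down by a common factor, we therefore have, for all $j\in D$,

$$\sum_{i\in U}w_if_j(i)=\frac{w_j}2,\qquad \sum_e(c_e-d_j)\,y_j(e)\le\frac{w_j}2,\qquad f_j(i)\le1,\qquad f_j(i,e)\le\frac{y_j(e)}{\rho_i}.\tag{4}$$

Moreover, if $f_j(i,e)>0$, then $(j,e)$ is an incidence at $i$ and $\rho_i\ge\rho_j$.

### 2.2 Bounding the Blocked Tasks

For $\beta\ge1$, call $(x,X)$ *$\beta$-feasible* if it satisfies (3), and satisfies (2) with the right-hand side multiplied by $\beta$.

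▶ **Lemma 7.** *Let $(x,X)$ be $\beta$-feasible. Suppose that $\nu(A)\le k$, or that $\kappa(A)\le k$ and $X=xx^T$. Then $\sum_{j\in D}w_jx_j\le2(1+\beta)k\cdot w(U)$.*

**Proof.** Let $V=\sum_{j\in D}w_jx_j$. For $i\in U$, define

$$F_i=\sum_{j\in D}f_j(i)\,x_j,\qquad Q_i=\sum X_{jj'}\,f_j(i,e)\,f_{j'}(i,e').$$

The second sum is over all ordered pairs of linked incidences $(j,e),(j',e')$ at $i$ with $j,j'\in D$, including equal pairs. By (4), $\sum_iw_iF_i=V/2$.

We first show that $F_i^2\le kQ_i$. If $\nu\le k$, split the incidences at $i$ into pairwise linked sets $C_1,\dots,C_k$. Let $g_a(j)=\sum_{e:(j,e)\in C_a}f_j(i,e)$ for $j\in D$, and $g_a(j)=0$ otherwise. By (3),

$$Q_i\ge\sum_ag_a^TXg_a\ge\sum_a(g_a^Tx)^2\ge F_i^2/k.$$

If instead $\kappa\le k$ and $X=xx^T$, we use the Motzkin–Straus inequality [21]. For a graph with adjacency matrix $M$ and independence number at most $k$, it states that $z^T(I+M)z\ge(\sum_vz_v)^2/k$ for all $z\ge0$. Apply it to the graph of linked incidences at $i$ whose tasks lie in $D$, with $z_{(j,e)}=x_jf_j(i,e)$.

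Next we bound $\sum_iw_iQ_i$. The terms with $j=j'$ contribute $\sum_jx_j\sum_iw_if_j(i)^2\le V/2$. By symmetry, the other terms contribute at most

$$2\sum_{j'\in D}\ \sum_{e'\in\mathrm{span}(j')}\ \sum_{j\in D\cap N(e')\setminus\{j'\}}X_{jj'}\sum_iw_if_j(i)f_{j'}(i,e').$$

Whenever $f_j(i)>0$, we have $f_{j'}(i,e')\le y_{j'}(e')/\rho_i\le y_{j'}(e')/\rho_j$. So the innermost sum is at most $d_j\,y_{j'}(e')/2$. By $\beta$-feasibility and (4), the whole expression is at most

$$\beta\sum_{j'\in D}x_{j'}\sum_{e'}(c_{e'}-d_{j'})\,y_{j'}(e')\le\beta V/2.$$

Finally, the Cauchy–Schwarz inequality gives

$$V^2/4\le w(U)\sum_iw_iF_i^2\le w(U)\cdot k(1+\beta)V/2.\qquad ◀$$

**Proof of Theorem 2.** Take $R=N$, so that $N=U\cup D$. Let $(x,X)$ be either an optimal solution of **SDP**, with $k=\nu$, or an optimal integer solution with $X=xx^T$ and $k=\kappa$. Constraint (3) gives $x\le1$. By Lemma 7 with $\beta=1$,

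$$w^Tx\le(4k+1)\,w(U)\le(8k+2)\,w(S).\qquad ◀$$

Section 4 needs a version for random samples. A similar analysis of greedy algorithms on samples appears in [18].

▶ **Lemma 8.** *Let $(x,X)$ be 2-feasible, and let $R$ contain each task $j$ independently with probability $x_j/\Lambda$, where $\Lambda\ge1$. Then Algorithm 1 returns $S\subseteq R$ with*
$$\mathbb E[w(S)]\ge \frac{w^Tx}{2(\Lambda+6\nu(A))}.$$

**Proof.** Whether $j$ is blocked is independent of whether $j\in R$. Hence $\mathbb E\big[\sum_{j\notin D}w_jx_j\big]=\Lambda\,\mathbb E[w(U)]$. Add the expectation of the bound in Lemma 7, and use $w(U)\le2w(S)$. ◀

## 3 Totally Unimodular Matrices

Let $A$ be totally unimodular. Say that a set of tasks is *covered by $q$ rows* if it lies in the union of at most $q$ sets $N(e)$. We prove two structural lemmas.

▶ **Lemma 9.** *Fix a task $i$ and a row $r$. Among the incidences $(j,e)$ at $i$ with $j\in N(r)$, no three are pairwise unlinked. These incidences can be split into $O(\log n)$ pairwise linked sets.*

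▶ **Lemma 10.** *In polynomial time, one can colour the tasks with $O(\log n)$ colours so that, for each task $i$, the tasks that have its colour and share a row with it are covered by 18 rows.*

**Proof of Theorem 4.** By the two lemmas, every colour class has $\kappa\le36$ and $\nu=O(\log n)$. Integer solutions and solutions of **SDP** remain feasible when restricted to a class. Apply Theorem 2 to each class and keep the best result. ◀

Repeated rows do not affect the lemmas, so assume that the rows are distinct. Let $I_3$ be the $3\times3$ identity matrix and $\bar I_3$ its 0/1 complement. Submatrices are considered up to permutations. Since $|\det\bar I_3|=2$, the matrix $A$ contains no $\bar I_3$. Thus no three columns are shattered, and $m=O(n^2)$ by the Sauer–Shelah lemma.

### 3.1 Tasks with a Common Row

**Proof of Lemma 9.** Three pairwise unlinked incidences would form an $I_3$. Bordering it with row $r$ and column $i$ gives a matrix of determinant $\pm(3-A_{ri})$, which is impossible.

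For the second claim, consider an unlinked pair $g=\{(j_1,e_1),(j_2,e_2)\}$. Call an incidence $(j,e)$

- *above* $g$ if $A_{ej_1}=A_{ej_2}=1$ and $A_{e_1j}=A_{e_2j}=0$;
- *below* $g$ if $A_{ej_1}=A_{ej_2}=0$ and $A_{e_1j}=A_{e_2j}=1$.

Every other incidence satisfies, for some ordering $(a,b)$ of $\{1,2\}$, one of

$$\text{(i)}\ \ A_{ej_a}=A_{e_bj}=1,\qquad\qquad\text{(ii)}\ \ A_{ej_a}=A_{e_aj}=0.$$

Indeed, if all four conditions fail, the value of $A_{ej_1}$ determines the other three entries, and the incidence is above or below $g$.

Each of the four conditions defines a pairwise linked set. An unlinked pair satisfying (i) would form an $\bar I_3$ with row $e_b$ and column $j_a$. An unlinked pair satisfying (ii) would form an $I_3$ with $(j_a,e_a)$.

Also, if $(j,e)$ is above $g$ and $(j',e')$ is below $g$, then they are linked. Otherwise rows $e,e_1,e_2$ and columns $j',j_1,j_2$ would form an $\bar I_3$. So we may use four labels on the incidences satisfying (i) or (ii), and recurse on the incidences above and below $g$ with a common supply of further labels.

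It remains to choose $g$. Suppose the current set has $p\ge1$ unlinked pairs. Draw an arc from $g$ to $g'$ if both members of $g'$ are above $g$. This holds exactly when both members of $g$ are below $g'$, and there are no opposite arcs. Any $s$ vertices of this digraph have average outdegree less than $p-s/2$. Hence fewer than $p/2$ vertices have outdegree greater than $3p/4$, and the same holds for indegrees. Choose $g$ with both degrees at most $3p/4$. Initially $p\le(nm)^2$, so the recursion has depth $O(\log n)$. ◀

### 3.2 The Decomposition

We turn to Lemma 10. Tasks with empty span can be coloured arbitrarily, so we ignore them.

Let $M$ be the binary matroid of $[I\mid A]$, with ground set $E\cup N$. It is regular, $E$ is a basis, and each set $\{j\}\cup\mathrm{span}(j)$ is a circuit. A *cycle* is a disjoint union of circuits. We use Seymour's theorem [24] in the form due to Dinitz and Kortsarz [10]; see [13, Theorem 2].

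▶ **Theorem 11** ([24, 10]). *Given a regular matroid $M$, one can construct in polynomial time a tree $\mathcal T$ of binary matroids, called pieces, with the following properties.*

1. *Each piece is graphic, cographic, or obtained from the rank-5 matroid $R_{10}$ by deleting elements and adding parallel ones.*
2. *Only adjacent pieces share elements. They share no element, one element, or three elements that form a circuit of both.*
3. *The elements of $M$ are the unshared elements. The cycles of $M$ are those symmetric differences of cycles of the pieces that contain no shared element.*

Take the $\mathrm{GF}(2)$-space with one coordinate for each element of the pieces, and form its quotient by the span of their cycles. Let $v_z$ be the image of element $z$. By property 3, the vectors of the rows are linearly independent, and $v_j=\sum_{e\in\mathrm{span}(j)}v_e$.

Fix a piece $M_0$, and call the components of $\mathcal T-M_0$ its *branches*. For a branch $Y$, let $Z_Y$ be the set it shares with $M_0$, and let $L_Y$ be the span of the vectors of $Z_Y$. Then $\dim L_Y\le2$, and each nonzero vector of $L_Y$ is the vector of an element of $Z_Y$. We need two facts.

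**(V1)** If a vector is a sum of elements of $Y$, and also a sum of elements of the pieces outside $Y$, then it lies in $L_Y$. To see this, write the difference of the two sums as a sum of cycles of pieces, and move each cycle to its own side. The two sides become the same set of elements, which must lie in $Z_Y$.

**(V2)** The vectors of $M_0$ form a matroid that is graphic, cographic, or of rank at most 5. Indeed, their dependencies are generated by the cycles of $M_0$ and by some subsets of the sets $Z_Y$. Modulo the three-element circuits, these subsets have at most one element. So the matroid is $M_0$ with some elements contracted and retained as loops. From now on, $M_0$ denotes this matroid.

A colour will consist of a nonnegative integer *level* and one of four *shades*. We assign colours recursively, starting with $\mathcal T$. A call on a subtree $\mathcal T'$ colours the tasks whose rows all lie in $\mathcal T'$. It picks a centroid piece $M_0$ of $\mathcal T'$ and recurses on each nonempty $\mathcal T'\cap Y$. What remains is a set $N_0$ of tasks, each of which has a row in $M_0$ or rows in two different branches.

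Let $\omega_Y=2^{\lambda+1}$, where $\lambda$ is the largest level used by the call on $\mathcal T'\cap Y$. If no level is used there, let $\omega_Y=1$. We will colour $N_0$ so that:

- **(a)** a task with a row in $Y$ has level at least $\log_2\omega_Y$;
- **(b)** every level is at most $\log_2(2|M_0|+6\sum_Y\omega_Y)$;
- **(c)** the conclusion of Lemma 10 holds within $N_0$.

These properties suffice. By (a), two tasks that share a row but belong to the sets $N_0$ of different calls have different levels. To count levels, let $s=n^{O(1)}$ be the total number of pieces and elements. By (b), the value $\omega$ of a call is at most $16s$ plus 12 times the sum of the values of its subcalls. There are at most $s$ calls and the depth is $O(\log s)$. Hence $\omega\le s^{O(1)}$, and there are $O(\log n)$ levels.

### 3.3 Projecting Tasks to the Central Piece

All tasks below belong to $N_0$. Let $V_Y\subseteq L_Y$ be the subspace of vectors that are sums of rows in $Y$. Task $j$ is a *resident* of $Y$, and $Y$ is its *home*, if the element $j$ lies in $Y$. It is a *visitor* of $Y$ if it is not a resident but has a row in $Y$.

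By (V1) and the independence of the rows:

- the rows of a visitor inside $Y$ sum to a nonzero vector of $V_Y$;
- the rows of a resident outside $Y$, of which there is at least one, sum to a vector of $L_Y\setminus V_Y$.

In both cases the vector determines the rows. Since $L_Y$ has at most three nonzero vectors, *the residents and visitors of $Y$ are together covered by three rows*.

We define *hubs* as follows. Each row $e$ of $M_0$ gives a hub $\{e\}$. Each branch with $V_Y\ne0$ gives a hub $B_Y\subseteq Z_Y$ whose vectors form a basis of $V_Y$; this is the hub of all rows in $Y$. The union $B$ of all hubs is independent, because different hubs are spanned by disjoint sets of rows.

When $\dim V_Y=2$, the branch has no residents, and we choose $B_Y$ with some care. The three nonzero vectors of $V_Y$ are the sums of three sets of rows. Each row lies in none of these sets or in exactly two. In the latter case, say that it *omits* the remaining vector. If each vector were omitted by some row and were also the vector of some visitor, then $A$ would contain $\bar I_3$. So there is an element $z_3\in Z_Y$ whose vector is omitted by no row or belongs to no visitor. Let $B_Y=Z_Y\setminus\{z_3\}=\{z_1,z_2\}$.

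For each task $j$, sum its rows outside its home, or all its rows if $j$ is an element of $M_0$. Let $\sigma(j)\subseteq B$ be the expansion of this vector in $B$. We make one adjustment. If $j$ is a resident of a branch with $B_Y=\{z\}$, and $j$ spans one of the rows that sum to $v_z$, then we add $z$ to $\sigma(j)$.

The vectors of $\sigma(j)$ sum to the vector of an element $\ell(j)$ of $M_0$, the *location* of $j$. This is $j$ itself if $j$ lies in $M_0$. If $j$ has home $Y$, it is an element of $Z_Y$ whose vector is outside $V_Y$. Thus $\ell(j)\notin B$, and $\sigma(j)\cup\{\ell(j)\}$ is a circuit. Say that $j$ *uses* a hub if $\sigma(j)$ meets it.

▶ **Lemma 12.**
1. *The users of a hub are covered by three rows.*
2. *If $i$ and $j$ share a row $e$ outside the home of $i$, then both use the hub of $e$.*
3. *Any two users of a one-element hub share a row.*
4. *If the hub of $e$ has two elements, then it has a subset $H_e$ such that $j$ spans $e$ exactly when $\sigma(j)$ meets $H_e$.*

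**Proof.** The claims are immediate for hubs of rows of $M_0$, so consider a hub $B_Y$. Its users are the visitors of $Y$ and the adjusted residents of $Y$. This gives 1.

In 2, task $i$ is a visitor. If $j$ is a resident, then $\dim V_Y=1$, and the shared row shows that $j$ was adjusted.

In 3, all visitors have the same rows in $Y$, and each adjusted resident spans one of them. For two residents, the sums of their rows outside $Y$ differ by a vector of $V_Y$. By independence this vector is zero, so they have the same rows outside $Y$.

In 4, take $H_e=\{z_1\}$ if $e$ omits $z_2$, and $H_e=\{z_2\}$ if $e$ omits $z_1$. If $e$ omits $z_3$, then no visitor has the vector of $z_3$, and we take $H_e=B_Y$. Otherwise take $H_e=\emptyset$. ◀

Call $j$ a *neighbour* of $i$ if they share a row outside the home of $i$. Any other task that shares a row with $i$ is a resident or visitor of that home. So (c) follows once we find, for each $i$, at most five hubs such that every neighbour of $i$ with its colour uses one of them.

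### 3.4 Colouring the Central Piece

If $M_0$ has rank at most 5, there are at most five hubs. Give all tasks one shade and the level $\lfloor\log_2(1+\sum_Y\omega_Y)\rfloor$.

Otherwise, compute a graph $G$ without isolated vertices of which $M_0$ is the cycle matroid or the cut matroid. Give each vertex weight 1. Then, for each branch $Y$, add $\omega_Y$ to every vertex that is an end of an edge of $Z_Y$. The total weight is at most $2|M_0|+6\sum_Y\omega_Y$, which will give (b).

**The graphic case.** Here $B$ is a forest, and $\sigma(j)$ is the path in $B$ between the ends of $\ell(j)$. From each tree, repeatedly delete a vertex that leaves components of at most half the tree's weight. Give that vertex the level $\lfloor\log_2 W\rfloor$, where $W$ is the weight of the tree from which it is deleted.

Every connected subgraph of $B$ has a unique vertex of largest level. Call this vertex of $\sigma(j)$ the *pivot* of $j$, and give $j$ its level. We use only one shade. If $j$ has a row in $Y$, then its path contains an end of an edge of $Z_Y$, so (a) holds.

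A two-element hub consists of two sides of a triangle. So by Lemma 12(2), the path of any neighbour $j$ of $i$ meets the path of $i$. If their levels agree, they have the same pivot $p$. If the paths share an edge, then they share an edge at $p$. Otherwise they meet only in $p$, and their common hub consists of one edge of each path, both at $p$. In either case, $j$ uses the hub of one of the at most two edges of $\sigma(i)$ at $p$. This proves (c).

**The cographic case.** Since $B$ is independent, $G$ has a maximal spanning forest $F$ disjoint from $B$. Root its trees. The cut $\sigma(j)\cup\{\ell(j)\}$ must meet $F$, so it is the fundamental cut of the edge $\ell(j)\in F$. Thus $z\in B$ belongs to $\sigma(j)$ exactly when $\ell(j)$ lies on the path $F_z$ of $F$ between the ends of $z$.

For a two-element hub, $Z_Y$ is a cut, so $z_3$ lies on both $F_{z_1}$ and $F_{z_2}$. Hence for every nonempty subset $H$ of a hub, $F_H=\bigcup_{z\in H}F_z$ is a subtree. The set $\sigma(j)$ meets $H$ exactly when $j$ is located on $F_H$.

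Give each edge of $F$ the level $\lfloor\log_2W\rfloor$, where $W$ is the vertex weight beneath it. Give each task the level of its location. If $j$ has a row in $Y$, then an end of an edge of $Z_Y$ lies beneath $\ell(j)$, so (a) holds.

Fix a level. Two incomparable edges of this level have no common ancestor edge of this level. So its edges form mutually incomparable vertical paths, which we call *strands*. A path of $F$ meets at most two strands. From each strand on which tasks are located, choose a highest such task as its *representative*.

Each row is spanned by at most four representatives, since the tasks spanning a row are located in one of the following ways:

- on two paths, if its hub has two elements;
- on one path and at most two further edges of $Z_Y$, if its hub has one element;
- on the at most three edges of $Z_Y$, if it has no hub.

By the Ghouila-Houri criterion [23], any set of columns of $A$ can be split into two parts whose numbers of ones in each row differ by at most one. Such a split is found by linear programming. Applying it twice gives four shades, such that representatives of equal shade share no row. Every task receives the shade of its strand's representative.

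Suppose $j$ is a neighbour of $i$ through row $e$, and they lie in different strands of one level. Let $H$ be the hub of $e$ if that has one element, and let $H=H_e$ otherwise. The subtree $F_H$ contains $\ell(i)$ and $\ell(j)$. It therefore contains the parts of their strands above them, and so the locations of both representatives. By parts 3 and 4 of Lemma 12, the representatives share a row. Hence $i$ and $j$ have different shades.

So all neighbours of $i$ with its colour lie in its strand. The subtrees of the hubs used by $i$ meet this strand in subpaths containing $\ell(i)$, and two of these subpaths cover the others. This proves (c), and completes the proof of Lemma 10. ◀

## 4 Packing Subtrees

We now prove Theorem 5. We may assume that each $T_j$ has an edge, so $k\ge2$. Fix a solution $(x,X)$ of **SDP** with value $W>0$. We will round it to a feasible set of expected weight $\Omega(W/(k\log\log n))$. This also yields the algorithm. Once the entries of $X$ that (2) forces to be zero are removed, along with vacuous constraints, **SDP** is strictly feasible and a near-optimal feasible solution can be computed in polynomial time.

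### 4.1 Cells and Spines

Root $T$, and let the *apex* of $j$ be the top vertex of $T_j$. The *mass* of a vertex is the sum of $w_jx_j$ over the tasks with that apex. List the vertices in depth-first preorder, and assign them consecutive half-open subintervals of $[0,W)$ whose lengths are their masses.

For an integer $t\ge0$, take the root and all vertices whose interval contains a multiple of $W2^{-t}$. Let $Z_t$ be the closure of this set under lowest common ancestors. For $t<0$, let $Z_t=\emptyset$. These sets grow with $t$.

A *$t$-cell* is a component of $T-Z_t$. A *$t$-spine* is the path from a non-root vertex of $Z_t$ to its nearest proper ancestor in $Z_t$.

▶ **Lemma 13.**
1. *The $t$-spines are edge-disjoint, there are at most $2^{t+1}$ of them, and each is a union of $(t+1)$-spines.*
2. *A $t$-cell has at most two adjacent vertices in $Z_t$. If it has two, the path between them is a $t$-spine, called the spine of the cell. No other $t$-spine enters the cell.*
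3. *A $t$-cell has mass at most $2W2^{-t}$ and contains at most four vertices of $Z_{t+1}$.*
4. *If $T_i$ has an edge incident with a cell but no leaf in it, then its edges incident with the cell are exactly those of the cell's spine.*

**Proof.** Two vertices of $Z_t$ hanging below one cell would have their lowest common ancestor in the cell. So there is at most one such vertex. Together with $|Z_t|\le2^{t+1}$, this gives 1 and 2.

Claim 3 is clear for $t<0$. For $t\ge0$, a cell is a rooted subtree minus at most one rooted subtree. It thus occupies at most two intervals, neither containing a multiple of $W2^{-t}$. This bounds its mass, and shows that it receives at most two multiples of $W2^{-t-1}$. Adding a vertex to a closed set containing the root forces at most one further vertex, in the same cell.

In 4, the edges in question form a subtree, all of whose leaves are vertices of $Z_t$ adjacent to the cell. ◀

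Let $b(P)$ be the least capacity on a spine $P$. Task $j$ is *big* at $e\in\mathrm{span}(j)$ if $d_j>c_e/8$. It *obstructs* $P$ if it is big at some edge $e$ of $P$ with $c_e-d_j<2b(P)$.

▶ **Lemma 14.** *Let $z$ be a vertex of a spine $P$. The tasks that contain $z$ and obstruct $P$ have total $x$-value at most 66.*

**Proof.** Choose an edge $e_j$ that witnesses each obstruction. Let $J$ be the set of tasks whose edge lies on a given side of $z$, ordered by the distance of $e_j$ from $z$. Every task after $j$ spans $e_j$ and has demand greater than $b(P)/8$. So (2) gives $\sum_{i\text{ after }j}X_{ij}\le16x_j$. By (3),

$$x(J)^2\le\sum_{i,j\in J}X_{ij}\le33\,x(J).$$

Add the bounds for the two sides. ◀

### 4.2 Classifying the Tasks

At level $t$, call $j$ *cut* if $T_j$ meets $Z_t$, and *obstructing* if it obstructs a $t$-spine. Both properties persist as $t$ grows. A task that is cut at level $t$ and obstructs a $t$-spine $P$ contains an end of $P$. By Lemma 14,

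$$\text{the tasks that are cut at level $t$ and obstruct a given $t$-spine have $x$-value at most }132.\tag{5}$$

Discard the tasks with $w_jx_j<W/(4n)$, losing at most $W/4$. Let $L=\lceil\log_2n\rceil+4$. By Lemma 13(3), every remaining task is cut at level $L$.

Let $\alpha_j$ be the first level at which $j$ is cut or obstructing. Let $\phi_j$ be the first level at which it is both, or $L+1$ if this has not happened by level $L$. Put $\gamma=\lceil\log_2(1056(L+1))\rceil$, and discard the tasks with $w_j<W2^{-\phi_j-\gamma}$. None of these has $\phi_j=L+1$. By (5), the tasks with $\phi_j=t\le L$ have $x$-value at most $264\cdot2^t$. So we lose at most $264(L+1)W2^{-\gamma}\le W/4$.

For a remaining task, let $h$ be the largest power of two not exceeding $\max\{1,\phi_j-\alpha_j\}$. Let $t$ be the least multiple of $h$ with $t\ge\alpha_j$, and call $u=t-h$ its *base level*. Then $u<\alpha_j$ and $\phi_j<t+2h$. In particular, $T_j$ lies within a $u$-cell, its *base cell*, and $j$ is not obstructing at level $u$. If $\alpha_j<\phi_j$, then $t<\phi_j$. So each task has one of three types.

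- **Type A:** $\alpha_j<\phi_j$, and at level $t$ the task is cut but not obstructing.
- **Type B:** $\alpha_j<\phi_j$, and at level $t$ the task is obstructing but not cut.
- **Type C:** $\alpha_j=\phi_j=t$ and $u=t-1$.

A *group* consists of the tasks with the same type, $h$ and $t$. A *class* is the union of the groups with the same type, the same $h$, and the same residue of $t/h$ modulo $3+\lceil\gamma/h\rceil$. As $h$ ranges over the powers of two up to $L+1$, the number of classes is at most

$$3\sum_h(4+\gamma/h)=O(\log\log n).$$

Fix a class of value $V=\sum w_jx_j=\Omega(W/\log\log n)$, and forget all other tasks. Order its groups by $t$. If $i$ belongs to the group with parameter $t$, then any later group has base level $u'\ge t+2h+\gamma>\phi_i+\gamma$. Therefore

$$w_i\ge W2^{-u'}\quad\text{for the base level $u'$ of every group later than that of $i$.}\tag{6}$$

### 4.3 A Single Group

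▶ **Lemma 15.** *In a group of type B or C, the tasks containing a given vertex $v$ have $x$-value at most 660.*

**Proof.** For type B, these tasks lie in the $t$-cell of $v$ and obstruct its spine. They all contain the spine vertex nearest to $v$, so Lemma 14 applies.

For type C, they lie in the $(t-1)$-cell of $v$. Consider a $t$-spine with an edge in this cell. Its lower end is one of the at most four vertices of $Z_t$ in the cell, or the vertex of $Z_{t-1}$ just below the cell. So there are at most five such spines, and (5) applies to each. ◀

For a group $G$ of type A, we build an *auxiliary instance* on the tasks of $G$. Let $b_e=b(P)$ if $e$ lies on a $t$-spine $P$, and let $b_e=0$ otherwise. The rows are the edges at which some task of $G$ is big, and row $e$ has capacity $c_e-b_e$. Task $j$ spans the rows in $T_j$, except for those on $t$-spines that $T_j$ contains entirely.

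▶ **Lemma 16.** *In the auxiliary instance, each task is feasible alone, the restriction of $(x,X)$ is 2-feasible, and $\nu\le6k$.*

**Proof.** Every $j\in G$ whose subtree contains a row $e$ has $c_e-d_j\ge2b_e$. For tasks big at $e$, this holds because they are not obstructing. The other tasks have smaller demands than a big one. Hence $c_e-d_j\le2(c_e-b_e-d_j)$, which gives the first two claims.

Let $(j,e)$ be an auxiliary incidence at $i$. The edge $e$ is not a spine by itself, so it is incident with a $t$-cell $C$. By Lemma 13(4), $C$ contains a leaf of $T_i$. Since $j$ is cut, the set $Z$ of vertices of $Z_t$ that are adjacent to $C$ and lie in $T_j$ is nonempty. Let $z$ be its highest member. Walking from $e$ away from $z$ inside $T_i$, we reach a vertex $v$ that is either a leaf of $T_i$ in $C$ or the other vertex of $Z_t$ adjacent to $C$.

Label the incidence by $(C,Z,v)$. A cell containing $q\ge1$ leaves of $T_i$ gives at most $3(q+1)\le6q$ labels, so there are at most $6k$ labels in all.

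Let $(j,e)$ and $(j',e')$ have the same label. Both edges lie on the path from $z$ to $v$; say $e'$ is no farther from $z$ than $e$. Then $T_j$ contains $e'$. If $e'$ had been removed from the span of $j$, it would lie on the spine of $C$, and $Z$ would contain both ends of that spine. It would then have been removed from the span of $j'$ too. So the incidences are linked. ◀

### 4.4 Putting It All Together

Let $\Lambda=2000k$, and sample each task $j$ independently with probability $x_j/\Lambda$. For an integer $s$, let

$$N_s=\{j:2^{s-1}<d_j\le2^s\},\qquad r_{e,s}=\lceil x(N_s\cap N(e))/4\rceil.$$

We apply each of the following rules to the full sample, and output the sampled tasks that no rule marks. The first rule combines the demand grouping of [17] with the alteration method for trees of [5, 9].

1. Mark $j\in N_s$ if some $e\in\mathrm{span}(j)$ is spanned by at least $r_{e,s}$ other sampled tasks of $N_s$ that contain the apex of $j$.
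2. In a group of type A, run Algorithm 1 on the auxiliary instance with the sampled tasks available, and mark the tasks not returned. In a group of type B or C, mark $j$ if another sampled task of the group contains its apex.
3. Mark $j$ if its base cell has a spine $P$ that is contained in a sampled task of demand greater than $b(P)/8$.
4. Mark $j$ if its base cell contains a leaf of a sampled task from an earlier group.

▶ **Lemma 17.** *The output is feasible.*

**Proof.** All tasks in this proof belong to the output. Among the tasks of $N_s$ that span $e$, consider one with deepest apex. All the others contain that apex. By Rule 1, there are therefore at most $r_{e,s}$ such tasks. So the tasks that span $e$ and are not big there have total demand at most

$$\sum_{s:\,2^s<c_e/4}2^s\Big(\frac{x(N_s\cap N(e))}4+1\Big)\le\frac{c_e}2+\frac{c_e}2,$$

where we used (1).

Suppose some edge is overloaded, and let $e$ be one of least capacity. By the bound above, some task $j$ is big at $e$. Let $G$ be its group, with parameters $t$ and $u$.

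No task $j'$ of a later group spans $e$. Indeed, by Rule 4, $T_j$ has no leaf in the base cell of $j'$. By Lemma 13(4), $e$ would lie on the spine $P'$ of that cell, and $T_j$ would contain $P'$. Since $d_j>c_e/8\ge b(P')/8$, Rule 3 would have marked $j'$.

Let $\tau=t$ if $G$ has type A, and let $\tau=u$ otherwise. Then $j$ is not obstructing at level $\tau$. If $e$ lies on a $\tau$-spine $P$, put $b=b(P)$ and call the tasks that contain $P$ *passing*. Otherwise put $b=0$ and call no task passing. We have $c_e-d_j\ge2b$, so $b<c_e$. By the choice of $e$, the passing tasks have total demand at most $b$.

If a task of an earlier group spans $e$, it has no leaf in the base cell of $j$. It therefore contains the spine of that cell, and $e$ lies on this spine. Since the spine is a union of $\tau$-spines, the task is passing.

So all tasks that span $e$ and are not passing belong to $G$. For type A, the edge $e$ is an auxiliary row in each of their spans, and their total demand is at most $c_e-b$. For types B and C, Rule 2 leaves only vertex-disjoint subtrees of $G$. Then only $j$ remains, and $d_j\le c_e-b$. In both cases $e$ is not overloaded, a contradiction. ◀

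We will use the following standard tail bound. If independent events have total probability at most $\mu$, then

$$\Pr[\text{at least $p$ of them occur}]\le\mu^p/p!\le(3\mu/p)^p.\tag{7}$$

▶ **Lemma 18.** *The expected weight of the output is at least $0.46\,V/\Lambda$.*

**Proof.** First apply Rule 2 alone. For type A, Lemmas 8 and 16 show that it leaves expected weight at least $V/(2(\Lambda+36k))\ge0.49\,V/\Lambda$. For types B and C, Lemma 15 shows that it leaves at least $(1-660/\Lambda)V/\Lambda$, which is larger. We now bound the losses from the other rules.

*Rule 1.* Fix a sampled task $j\in N_s$, one of the at most $k$ paths from its apex to a leaf of $T_j$, and $p\in\{1,2,4,\dots\}$. Among the edges of this path with $p\le r_{e,s}<2p$, let $e$ be the highest. If any of these edges causes $j$ to be marked, then at least $p$ other sampled tasks of $N_s$ span $e$. Their expected number is at most $8p/\Lambda$, so by (7) this has probability at most $(24/\Lambda)^p$. Summing over $p$ and the paths, $j$ is marked with probability at most $48k/\Lambda=0.024$.

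*Rule 3.* By (1) at an edge of least capacity on $P$, the tasks that can cause $j$ to be marked have $x$-value at most 8. None of them is $j$. So a sampled task is marked with probability at most $8/\Lambda\le0.002$.

*Rule 4.* The leaves of a task $i$ lie in at most $k$ cells of each level. Later groups have distinct base levels. By Lemma 13(3) and (6), the tasks that $i$ can cause to be marked have total value at most $\sum_{u'}2kW2^{-u'}\le4kw_i$. So the expected sampled weight marked by this rule is at most

$$\sum_i\frac{x_i}\Lambda\cdot\frac{4kw_i}\Lambda=0.002\,V/\Lambda.\qquad ◀$$

Since $V=\Omega(W/\log\log n)$ and $\Lambda=O(k)$, Theorem 5 follows.

## 5 Lower Bound

**Proof of Theorem 6.** A Label Cover instance consists of constraints on pairs of distinct variables. For every constant $c$, it is NP-hard to approximate the maximum number of satisfiable constraints within $(\log s)^c$, for instances of size $s$ with an alphabet of polynomial size [11].

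Create a task of weight 1 for each constraint and each satisfying assignment to its two variables. Number the tasks $1,\dots,n$, and let $d_j=2^j$. For each task $j$ and each of its variables $u$, create a row $(j,u)$ of capacity $2^j$, *owned* by $j$. It is spanned by $j$ and by the set $P_{j,u}$ of tasks $i<j$ that assign to $u$ a value different from the one $j$ assigns.

Since $\sum_{i<j}2^i<2^j$, this row is overloaded exactly when $j$ is chosen together with a member of $P_{j,u}$. So the feasible sets are the mutually consistent sets of tasks, and the two problems have the same optimum. As $n\le s^{O(1)}$, the hardness follows.

To bound the unit-demand gap, we first show that for a fixed variable $u$, the union of any family of sets $P_{j,u}$ is the union of at most two of them. Let $j$ be the largest index in the family. Let $j'$ be the largest index that disagrees with $j$ on $u$, if there is one. A member of the union that disagrees with $j$ lies in $P_{j,u}$. A member that agrees with $j$ comes from a set whose index disagrees with $j$, so it lies in $P_{j',u}$.

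Now take unit demands, arbitrary integer capacities, and a solution $x$ of **Nat-LP**. Sample each task $i$ independently with probability $x_i/100$. Delete a sampled task $i$ in either of two cases:

- a row $e$ that it owns contains at least $c_e$ other sampled tasks;
- for some $p\in\{1,2,4,\dots\}$, the union of the sets $P_e\ni i$ with $p\le c_e<2p$ contains at least $p$ other sampled tasks.

The first case protects the rows whose owner survives, and the second protects all other rows. So the result is feasible.

By Markov's inequality, the first case has probability at most $0.02$. Each union in the second case is the union of at most four sets $P_e$, so it has $x$-value at most $8p$. By (7), this case has probability at most $\sum_p0.24^p<0.31$. Hence $i$ is output with probability at least $x_i/150$. ◀

## 6 Conclusion

The no-bottleneck assumption can be dropped at a logarithmic cost for every totally unimodular 0/1 matrix, and at a constant cost when claws are bounded. For general matrices of constant unit-demand gap, it cannot be dropped at any polylogarithmic cost unless P = NP. On subtree packing, one semidefinite round comes within a factor $O(\log\log n)$ of the $\Omega(k)$ hardness bound.

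We have not shown that the dependence on $n$ in Theorems 4 and 5 is necessary. The gap in Theorem 4 would drop to $O(\log n)$ if a constant number of sets sufficed in Lemma 9. It would also be interesting to prove Lemma 10 without the decomposition theorem, as such a proof might extend to balanced matrices or to matrices with bounded subdeterminants.
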